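# Semistatic robust utility duality without compactness or moment conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Owari's duality expresses the value of a discrete-time robust utility maximisation with semistatic strategies as a minimum over calibrated martingale measures. It assumes a weakly compact set of priors, a uniform moment condition and a smooth utility on the whole line. We prove the duality with no moment condition, for every concave nondecreasing utility, with a closedness condition in place of compactness, and for several assets in discrete or continuous time. The only requirement on the calibrated market is that far out-of-the-money options at the horizon become arbitrarily cheap, and this requirement is also necessary. For utilities bounded above, we further obtain an exact formula for an arbitrary set of priors and any Borel claim of linear growth.

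## 1 Introduction

The paper has two parts. The first studies the ***robust utility functional***
$$I_{\mathcal P}(f)=\inf_{P\in\mathcal P}\mathbb E_P[U(f)]$$
on bounded continuous functions on a Polish space. For finite $U$ and convex, weakly compact $\mathcal P$, Owari [19, Th. 2.8] identified its conjugate as the robust divergence $J_{V,\mathcal P}=\inf_{P\in\mathcal P}J_V(\cdot|P)$, where $V$ is the conjugate of $U$. (He also allows random integrands, which we do not treat.) In Section 2 we compute the conjugate for an arbitrary set $\mathcal P$ and a utility that may take the value $-\infty$.

The second and main part concerns the value
$$u_\Psi(x)=\sup_g\inf_{P\in\mathcal P}\mathbb E_P[U(x+g-\Psi)]$$
for the seller of a claim $\Psi$, where $g$ ranges over gains from dynamic trading and static option positions. For one asset and $N$ dates, [19, Th. 3.1] states that
$$u_\Psi(x)=\min_{\lambda>0,\,Q\in\mathcal M}\big(J_{V,\mathcal P}(\lambda Q)+\lambda x-\lambda\mathbb E_Q[\Psi]\big),\tag{1.1}$$
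where $\mathcal M$ is the set of calibrated martingale measures. Besides finiteness of the right-hand side, its hypotheses are:

- (a) $\mathcal P$ is convex and weakly compact;
- (b) $\sup_{P\in\mathcal P}\mathbb E_P[U(-\alpha|S_i|)^-1_{\{|S_i|>k\}}]\to0$ as $k\to\infty$, for all $i\le N$ and $\alpha>0$;
- (c) $U$ is finite on $\mathbb R$, differentiable and strictly concave, and satisfies the Inada conditions;
- (d) $\Psi$ is upper semicontinuous (usc) with linear growth.

Condition (a) excludes total variation balls, and (c) excludes logarithmic utility. For exponential utility, (b) excludes Wasserstein balls and even a single lognormal prior.

In Section 3 we improve this theorem as follows, for any number of assets and in discrete or continuous time.

- Theorem 3.1 removes (b) and (c), and weakens (a) to a closedness condition. It assumes that the superhedging price of $(|S_T|-r)^+$ tends to $0$ as $r\to\infty$, which is automatic when calls of all strikes are traded at the horizon. This assumption is ***necessary and sufficient***.
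- Theorem 3.2 removes (a) and the semicontinuity in (d) as well, when $U$ is bounded above. The dual problem then involves sub-probabilities.
- With only bounded options, as in the statement of [19, Th. 3.1], all that remains of (b) is a condition on the lower tail of $S_N$ (Corollary 3.9). It is void for nonnegative prices.

In [19] the dynamic gain is placed inside the integrand, and this is why moments are needed. We apply $I_{\mathcal P}$ only to bounded wealth profiles and finance these by pathwise superhedging. Tightness and integrability then come from option prices instead of priors. We do not address the existence of optimal strategies.

**Related literature.** The closest result is [19]. Exponential utility is treated with finitely many options in [4], and with one marginal under uncertain volatility in [22]. Without options, [5] allows general utilities on $\mathbb R$ under a moment bound that forces tightness, and reaches Borel endowments by assuming that medial limits exist. Non-compact dominated priors appear in [3]. For optimal semistatic strategies see [18, 20].

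Deriving a utility duality from a superhedging relation goes back to [15], and is done on $C_b$ in [6], for compact priors and no claim. Singular parts of dual optimisers are familiar from [10], where they are finitely additive; ours are countably additive. Sub-probabilities as the second argument of relative entropy occur in [16].

Our superhedging step (Proposition 3.10) is essentially known in discrete time [1, 7, 9], and its passage through continuity from above follows [9]. Continuous-time versions, with other topologies and strategies, are in [8, 11, 13]. We need a version whose gains are continuous in the path. We obtain it from a pathwise counterpart of Meyer–Zheng tightness [17], in the form of flat concentration [2]. The necessity proof is an argument of James type, as used for risk measures in [14].

## 2 Robust Utility Functionals

### 2.1 Preliminaries

Let $E$ be a Polish space. The set $\mathrm{ca}^+(E)$ of finite positive Borel measures and its subset $\mathrm{Prob}(E)$ carry the weak topology induced by $C_b(E)$. We write $\nu(f)=\int f\,d\nu$. By convention $0\cdot(\pm\infty)=0$, and $\mathbb E_P[Y]=-\infty$ whenever $\mathbb E_P[Y^-]=\infty$.

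The space $E$ is a $G_\delta$ subset of a compact metric space $\bar E$. By the portmanteau theorem, the weak topology of $\mathrm{ca}^+(E)$ is the one inherited from $\mathrm{ca}^+(\bar E)$.

**Lemma 2.1** (Minimax theorem [12]). *Let $C$ be a nonempty convex set and $K$ a nonempty compact convex subset of a Hausdorff topological vector space. If $L:C\times K\to\mathbb R$ is concave in the first variable, and convex and continuous in the second, then $\sup_C\min_KL=\min_K\sup_CL$.*

### 2.2 The functionals

A ***utility*** is a nondecreasing concave function $U:\mathbb R\to[-\infty,\infty)$, not identically $-\infty$. After a translation, the interior of $\{U>-\infty\}$ is $(a,\infty)$ with $a\in\{-\infty,0\}$. Put $V(y)=\sup_x(U(x)-xy)$ for $y\ge0$, so that $V(0)=U(\infty)$.

Let $\mathcal F(E)=\{f\in C_b(E):\inf f>a\}$. For nonempty $\mathcal P\subset\mathrm{Prob}(E)$, the functional $I_{\mathcal P}$ is finite and concave on $\mathcal F(E)$. Its conjugate is
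$$I_{\mathcal P}^*(\nu)=\sup_{f\in\mathcal F(E)}\big(I_{\mathcal P}(f)-\nu(f)\big),\qquad\nu\in\mathrm{ca}^+(E).$$

Let $\nu,R\in\mathrm{ca}^+(E)$ with $R(E)\le1$, and let $\nu=\zeta R+\nu^s$ be the Lebesgue decomposition. Define
$$J_V(\nu|R)=\begin{cases}+\infty&\text{if }a=-\infty\text{ and }\nu^s\neq0,\\ \int V(\zeta)\,dR+U(\infty)\big(1-R(E)\big)&\text{otherwise.}\end{cases}$$
For a finite utility and a probability $R$, this is the divergence in (1.1). The next lemma is classical (cf. [21]).

**Lemma 2.2.** *For $P\in\mathrm{Prob}(E)$ we have $I^*_{\{P\}}(\nu)=J_V(\nu|P)$.*

*Proof.* Fix $a<b<c$. By the theorems of Lusin and Tietze, each Borel $f:E\to[b,c]$ is a $(P+\nu)$-a.e. limit of continuous $[b,c]$-valued functions. So the supremum of $\mathbb E_P[U(f)]-\nu(f)$ is the same over both classes. By pointwise maximisation it equals
$$\int\max_{b\le x\le c}\big(U(x)-x\zeta\big)\,dP-b\,\nu^s(E).$$
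(The largest maximiser is a monotone function of $\zeta$, hence Borel.) Let $b\downarrow a$ and $c\uparrow\infty$, and use monotone convergence. ∎

Put $\mathrm{sol}(\mathcal P)=\{R\in\mathrm{ca}^+(E):R\le P\text{ for some }P\in\mathcal P\}$, and let $\mathcal R(\mathcal P)$ be the weak closure of $\mathrm{sol}(\mathrm{conv}\,\mathcal P)$. Our substitute for compactness is:

**(P)** *$\mathcal P$ is convex and weakly closed. If $U(\infty)<\infty$, then $\mathrm{sol}(\mathcal P)$ is weakly closed too.*

Convex weakly compact sets satisfy (P), as does $\mathrm{Prob}(E)$. So does the ball $\{P:\sup_A|P(A)-P_0(A)|\le\varepsilon\}$. Its solid hull consists of the sub-probabilities $R$ with $R(f)\le P_0(f)+\varepsilon$ for all continuous $f:E\to[0,1]$, as one sees by choosing a probability between $R$ and $R\vee P_0$.

### 2.3 A conjugate formula

**Theorem 2.3.** *For every utility $U$, every nonempty $\mathcal P\subset\mathrm{Prob}(E)$ and every $\nu\in\mathrm{ca}^+(E)$,*
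$$I_{\mathcal P}^*(\nu)=\min_{R\in\mathcal R(\mathcal P)}J_V(\nu|R).$$
*Under* (P), *the minimum is attained in $\mathcal P$.*

For a set $\mathcal Q$ of probabilities write $\mathrm{cone}\,\mathcal Q=\{0\}\cup\{\lambda Q:\lambda>0,\ Q\in\mathcal Q\}$. The following takes the place of [19, Cor. 2.10].

**Corollary 2.4** (Abstract duality). *Let $\mathcal Q\subset\mathrm{Prob}(E)$ be convex and weakly compact, possibly empty. Let $Z$ be a Borel function such that $Q\mapsto\mathbb E_Q[Z]$ is finite and continuous on $\mathcal Q$. Then for real $x>a+\sup_{\mathcal Q}\mathbb E_Q[Z]$,*
$$\sup\Big\{I_{\mathcal P}(f):f\in\mathcal F(E),\ \sup_{Q\in\mathcal Q}\mathbb E_Q[f+Z]<x\Big\}=\min_{\nu\in\mathrm{cone}\,\mathcal Q}\big(I_{\mathcal P}^*(\nu)+\nu(x-Z)\big).$$

*Proof.* Call the left side $v$. The inequality "$\le$" follows from $I_{\mathcal P}(f)\le I^*_{\mathcal P}(\nu)+\nu(f)$, and settles the case $v=\infty$. If $\mathcal Q=\emptyset$, both sides equal $I^*_{\mathcal P}(0)$.

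Otherwise, $\rho(f)=\max_{\mathcal Q}\mathbb E_Q[f+Z]-x$ is convex, and negative at some constant in $\mathcal F(E)$. The convex set
$$\{(s,t)\in\mathbb R^2:s\ge\rho(f),\ t\le I_{\mathcal P}(f)\text{ for some }f\in\mathcal F(E)\}$$
misses the quadrant $\{s<0,\ t>v\}$. Separation gives $\alpha,\beta\ge0$, not both zero, with $\alpha(I_{\mathcal P}-v)\le\beta\rho$. As $\rho$ takes a negative value, $\alpha>0$. With $\lambda=\beta/\alpha$, Lemma 2.1 yields
$$v\ge\sup_f\min_{Q\in\mathcal Q}\big(I_{\mathcal P}(f)+\lambda\mathbb E_Q[x-Z-f]\big)=\min_{Q\in\mathcal Q}\big(I^*_{\mathcal P}(\lambda Q)+\lambda\mathbb E_Q[x-Z]\big).\qquad∎$$

### 2.4 Proof of Theorem 2.3

*Upper bound.* Let $f\in\mathcal F(E)$. For $R\in\mathrm{sol}(\mathrm{conv}\,\mathcal P)$,
$$I_{\mathcal P}(f)\le\int U(f)\,dR+U(\sup f)\big(1-R(E)\big).$$
The right side is continuous in $R$, so the inequality holds on $\mathcal R(\mathcal P)$. If $J_V(\nu|R)<\infty$, then $\nu^s=0$ or $f>0$, so $\nu^s(f)\ge0$. Young's inequality $U(f)\le V(\zeta)+\zeta f$ now gives $I_{\mathcal P}(f)-\nu(f)\le J_V(\nu|R)$.

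*Attainment.* Let $\bar{\mathcal P}$ be the closed convex hull of $\mathcal P$ in the compact set $\mathrm{Prob}(\bar E)$. By Lemmas 2.1 and 2.2, some $\bar P\in\bar{\mathcal P}$ satisfies
$$I^*_{\mathcal P}(\nu)\ge\sup_{f\in\mathcal F(\bar E)}\min_{P\in\bar{\mathcal P}}\big(\mathbb E_P[U(f)]-\nu(f)\big)=J_V(\nu|\bar P).$$
Put $R=\bar P|_E$. Since $\nu$ vanishes off $E$ and $V(0)=U(\infty)$, we have $J_V(\nu|\bar P)=J_V(\nu|R)$.

To see that $R\in\mathcal R(\mathcal P)$, take $P_n\in\mathrm{conv}\,\mathcal P$ converging to $\bar P$ on $\bar E$. For compact $K\subset E$ let $\chi_k=(1-k\,\mathrm{dist}(\cdot,K))^+$. Then $\chi_kP_n\le P_n$, and $\lim_k\lim_n\chi_kP_n=R|_K$ in $\mathrm{ca}^+(\bar E)$. Hence $R|_K$ lies in the closure of $\mathrm{sol}(\mathrm{conv}\,\mathcal P)$ in $\mathrm{ca}^+(\bar E)$. By inner regularity so does $R$. As $R$ is carried by $E$, it belongs to $\mathcal R(\mathcal P)$.

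*The case* (P). If $U(\infty)<\infty$, then $R\le P$ for some $P\in\mathcal P$. The upper bound applied to $\{P\}$ gives $J_V(\nu|P)=I^*_{\{P\}}(\nu)\le J_V(\nu|R)$.

If $U(\infty)=\infty$, we may assume $J_V(\nu|R)<\infty$, which forces $R(E)=1$. Choose $R_n\le P_n\in\mathcal P$ with $R_n\to R$. The mass of $P_n-R_n$ tends to $0$, so $P_n\to R$ and $R\in\mathcal P$. ∎

## 3 Semistatic Robust Utility Duality

Fix $T>0$, initial prices $s_0\in\mathbb R^d$, and a finite Borel measure $m$ on $(0,T]$ with $m(\{T\})>0$, the ***trading clock***. The path space is the separable Banach space
$$\Omega=L_1(m;\mathbb R^d),\qquad\|\omega\|=\int|\omega_t|\,m(dt).$$
Write $\omega^t=\omega1_{(0,t]}$, and let $S_t(\omega)$ be a jointly Borel version of $\omega_t$. It is continuous in $\omega$ when $t$ is an atom of $m$. A function has ***linear growth*** if its modulus is at most $c(1+\|\omega\|)$ for some $c$. The continuous ones form the space $C_{\rm lin}$.

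A ***dynamic strategy*** $H=(h_0,h)$ consists of $h_0\in\mathbb R^d$ and a bounded Borel map $h:(0,T]\times\Omega\times\mathbb R^d\to\mathbb R^d$ such that each $h(t,\cdot,\cdot)$ is continuous. One buys $h_0$ shares at time $0$ and $h\,m(dt)$ shares at time $t$, and gains
$$H\bullet S_T=h_0\cdot(\omega_T-s_0)+\int h(t,\omega^t,\omega_t)\cdot(\omega_T-\omega_t)\,m(dt).$$
This lies in $C_{\rm lin}$, by dominated convergence along a.e. convergent subsequences.

The gains from ***static positions***, net of their prices, form a convex cone $\mathcal O\subset C_{\rm lin}$ containing $0$. Let $\mathcal G$ be the cone of all $H\bullet S_T+\Gamma$ with $\Gamma\in\mathcal O$, and define $u_\Psi$ by the supremum over $g\in\mathcal G$. Set
$$\pi(X)=\inf\{p\in\mathbb R:p+g\ge X\text{ on }\Omega\text{ for some }g\in\mathcal G\},$$
$$\mathcal M=\{Q\in\mathrm{Prob}(\Omega):\mathbb E_Q\|\omega\|<\infty,\ \mathbb E_Q[g]\le0\text{ for all }g\in\mathcal G\}.$$
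We assume throughout that $\mathcal M\ne\emptyset$. The functional $\pi$ is monotone and sublinear, and dominates $\mathbb E_Q$ for each $Q\in\mathcal M$. Our condition on the market is:

**(T)** $\ \tau(r):=\pi\big((|S_T|-r)^+\big)\to0$ *as* $r\to\infty$.

The dynamic constraints in $\mathcal M$ say that $\mathbb E_Q[S_T]=s_0$ and $\mathbb E_Q[S_T\,|\,\omega^t,S_t]=S_t$ for $m$-a.e. $t$. This follows from Fubini's theorem, on testing with $h=b(t)\phi(\omega^t,\omega_t)$ for $\phi$ in a countable measure-determining family. For finitely supported $m$ it is the martingale property. By right-continuity, the same is true when $m$ dominates Lebesgue measure and $Q$ is carried by càdlàg paths starting at $s_0$.

A ***standard market*** has maturities $t_1<\dots<t_N=T$ and one of the clocks
$$m=\sum\nolimits_i\delta_{t_i}\quad\text{(discrete time)},\qquad m=\mathrm{Leb}+\sum\nolimits_i\delta_{t_i}\quad\text{(continuous time)}.$$
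Its cone $\mathcal O$ is the linear span of the gains $(S^j_{t_i}-K)^+-\int(y-K)^+\mu_i^j(dy)$, $K\in\mathbb R$, for given laws $\mu_i^j$ with mean $s_0^j$. The static constraints then say that $S^j_{t_i}$ has law $\mu^j_i$. Condition (T) holds by put–call parity and $(|y|-dr)^+\le\sum_j(|y^j|-r)^+$. In discrete time with $d=1$, the dynamic gains and $\mathcal M$ are exactly those of [19].

Let $\mathcal P\subset\mathrm{Prob}(\Omega)$ be nonempty; "q.s." means $P$-a.s. for all $P\in\mathcal P$. Given a Borel claim $\Psi$ with linear growth, let $\hat{\mathcal P}$ be the set of laws of $(\omega,\Psi(\omega))$ under $P\in\mathcal P$. Let $\hat\Omega\subset\Omega\times\mathbb R$ be the smallest closed set carrying all of them. Then
$$\hat\Omega\subset\{(\omega,z):|z|\le c(1+\|\omega\|)\}\tag{3.1}$$
for some $c$. With $\max\emptyset=-\infty$, put
$$\tilde\Psi(\omega)=\max\{z:(\omega,z)\in\hat\Omega\},\qquad x_\Psi=\begin{cases}-\infty&\text{if }a=-\infty,\\ \pi(\tilde\Psi)&\text{if }a=0.\end{cases}$$
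If $\Psi$ is usc, its hypograph is closed, so $\tilde\Psi\le\Psi$ with equality q.s. By minimality of $\hat\Omega$, for $g\in\mathcal G$,
$$x+g\ge\Psi\ \text{ q.s.}\quad\Longleftrightarrow\quad x+g\ge\tilde\Psi\ \text{ everywhere}.\tag{3.2}$$
In particular, $u_\Psi(x)=-\infty$ for $x<x_\Psi$.

**Theorem 3.1** (Duality).

1. *Let $U$ be any utility, and suppose* (T) *and* (P). *For every usc $\Psi$ with linear growth and every $x>x_\Psi$,*
$$u_\Psi(x)=\min_{\lambda\ge0,\ Q\in\mathcal M,\ P\in\mathcal P}\big(J_V(\lambda Q|P)+\lambda x-\lambda\mathbb E_Q[\tilde\Psi]\big).\tag{3.3}$$
2. *If in addition $U$ is finite on $\mathbb R$, then $\tilde\Psi$ may be replaced by $\Psi$. If moreover $U$ is strictly increasing and $J_V(\lambda Q|P)<\infty$ for some triple with $\lambda>0$, then $u_\Psi(x)<U(\infty)$ and every minimiser has $\lambda>0$.*
3. *Conversely, let $U$ be finite and strictly increasing on $\mathbb R$. If* (3.3) *holds for $\mathcal P=\mathrm{Prob}(\Omega)$, $x=0$ and all $\Psi\in C_{\rm lin}$, then* (T) *holds.*

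For general priors and claims, let $Z(\omega,z)=z$, and let $\hat{\mathcal M}$ be the set of probabilities on $\hat\Omega$ whose $\Omega$-marginal lies in $\mathcal M$. We also use the value with capped wealth,
$$\bar u_\Psi(x)=\sup_{g\in\mathcal G,\ n\ge1}\ \inf_{P\in\mathcal P}\mathbb E_P\big[U((x+g-\Psi)\wedge n)\big]\le u_\Psi(x).$$

**Theorem 3.2** (Arbitrary priors, Borel claims). *Suppose* (T). *For every utility, every nonempty $\mathcal P$, every Borel $\Psi$ with linear growth and every $x>x_\Psi$,*
$$\bar u_\Psi(x)=\min_{\nu\in\mathrm{cone}\,\hat{\mathcal M},\ R\in\mathcal R(\hat{\mathcal P})}\big(J_V(\nu|R)+\nu(x-Z)\big).\tag{3.4}$$
*We have $u_\Psi=\bar u_\Psi$ if $U$ is bounded above. The same holds if $U(y)/y\to0$ as $y\to\infty$ and $\sup_{P\in\mathcal P}\mathbb E_P\|\omega\|<\infty$.*

For continuous $\Psi$, the set $\hat\Omega$ is the graph of $\Psi$ over the support of $\mathcal P$, so (3.4) can be read on that support.

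**Corollary 3.3** (Indifference prices). *Under all the hypotheses of Theorem 3.1(2),*
$$\inf\{x:u_\Psi(x)\ge u_0(0)\}=\sup_{Q\in\mathcal M}\big(\mathbb E_Q[\Psi]-\gamma(Q)\big),\qquad\gamma(Q)=\inf_{\lambda>0,\,P\in\mathcal P}\frac{J_V(\lambda Q|P)-u_0(0)}\lambda.$$

*Proof.* As in [19], $u_\Psi(x)\ge u_0(0)$ means that every term of (3.3) with $\lambda>0$ is at least the finite number $u_0(0)$. Solve each of these inequalities for $x$. ∎

**Example 3.4** (Exponential case). Let $U(x)=-e^{-x}$, and let $\mathcal E$ denote relative entropy. Minimising over $\lambda$ gives
$$u_\Psi(x)=-\exp\Big(-x-\min_{Q\in\mathcal M,\,P\in\mathcal P}\big(\mathcal E(Q|P)-\mathbb E_Q[\Psi]\big)\Big).$$
In a discrete-time standard market, this covers lognormal priors, closed Wasserstein balls and total variation balls.

The next two examples show that the new ingredients are needed. Both use the discrete-time standard market with $N=d=1$ and $s_0=0$.

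**Example 3.5** (Escaping mass). Let $\mu_1=\delta_0$, $U(x)=-e^{-x}$ and $\Psi=0$. Let $\mathcal P$ consist of all countable mixtures of
$$P_1=\tfrac14\delta_0+\tfrac34\delta_1,\qquad P_n=\tfrac12(\delta_{1/n}+\delta_n),\quad n\ge2.$$
This set is convex. It is closed because the mixing weights of a convergent sequence are tight.

Every gain is continuous and vanishes at $0$, so letting $n\to\infty$ gives $u_0(x)\le\frac12U(x)$. The gains $k|S_1|$ with $k\to\infty$ give equality. In (3.4) this value is attained at $R=\frac12\delta_0$. The right side of (3.3), however, is $\min_{P\in\mathcal P}P(\{0\})U(x)=\frac14U(x)$. So the second half of (P) cannot be dropped.

**Example 3.6** (Singular mass). Let $U=\log$ and $\mathcal P=\{P\}$, with $P$ uniform on $[-1,1]$. Let $\mu_1=\frac12(P+\delta_0)$ and $\Psi=1_{\{0\}}$. Then $\tilde\Psi=0$ on $[-1,1]$, and (3.3) gives $u_\Psi(x)=\log(2x)$ for $x>0$. Requiring $Q\ll P$ would give $+\infty$. Using $\Psi$ instead of $\tilde\Psi$ would give $\log(2x-1)$.

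### 3.1 Ramifications

In this subsection, $U$ is finite on $\mathbb R$ and (P) holds. We first enlarge both the strategies and the claims. Let $\mathcal G'\supset\mathcal G$ be a convex cone of real Borel functions that are integrable with nonpositive mean under each $Q\in\mathcal M$. Define $\pi'$ and $u'_\Psi$ with $\mathcal G'$ in place of $\mathcal G$.

**Proposition 3.7.** *Suppose* (T). *Let $\Psi$ be a real Borel function with $\pi'((|\Psi|-n)^+)\to0$, which holds under linear growth. Suppose that each $\varepsilon>0$ admits a closed set $F$ and Borel sets $A,B$ such that*
$$\Psi|_F\text{ is usc},\qquad F^c\subset A\cup B,\qquad\pi'(1_A)<\varepsilon,\qquad\sup_{P\in\mathcal P}P(B)<\varepsilon.\tag{3.5}$$
*Then, for all $x\in\mathbb R$,*
$$u'_\Psi(x)=\min_{\lambda\ge0,\ Q\in\mathcal M,\ P\in\mathcal P}\big(J_V(\lambda Q|P)+\lambda x-\lambda\mathbb E_Q[\Psi]\big).\tag{3.6}$$

**Corollary 3.8.** *In a standard market,* (3.6) *holds for a Borel claim with linear growth in each of the following cases.*

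1. *Time is continuous, $\mathcal P$ is convex and weakly compact in $\mathrm{Prob}(\Omega_0)$, and $\Psi$ is usc on $\Omega_0$. Here $\Omega_0$ is either the space of continuous paths from $s_0$ with the uniform topology, or the space of càdlàg paths from $s_0$ without jumps at $t_1,\dots,t_{N-1}$, with the Skorokhod topology.*
2. *$\mathcal G'$ contains the gains of all bounded Borel vanilla options at the maturities $t_i$, and $\Psi=\Phi\big(\omega,(\phi_i^j(S^j_{t_i}))_{i,j}\big)$ with $\Phi$ usc and each $\phi_i^j$ Borel.*

*Proof.* (1) The space $\Omega_0$ is Polish, being $G_\delta$ in the Skorokhod space in the second case. It injects continuously into $\Omega$, so (P) holds. Prokhorov's theorem gives a compact $F\subset\Omega_0$ with $\sup_PP(F^c)<\varepsilon$. This set is compact in $\Omega$, and the two topologies agree on it. Take $A=\emptyset$ and $B=F^c$.

(2) Lusin's theorem gives compact sets $K_i^j$ on which $\phi_i^j$ is continuous, with $\sum_{i,j}\mu_i^j(\mathbb R\setminus K_i^j)<\varepsilon$. Take $F=\bigcap_{i,j}\{S^j_{t_i}\in K_i^j\}$, $A=F^c$ and $B=\emptyset$. ∎

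In case 1, a finite term of (3.6) with $\lambda>0$ has $Q\ll P$. Thus $Q$ is an ordinary calibrated martingale measure on $\Omega_0$.

Finally, consider the discrete-time market with $d=1$ and $t_i=i$. Let $u^b_\Psi$ be the value when the static gains are only $\sum_i(f_i(S_i)-\mu_i(f_i))$ with $f_i\in C_b(\mathbb R)$.

**Corollary 3.9** (Bounded options only). *Suppose that*
$$\lim_{k\to\infty}\sup_{P\in\mathcal P}\mathbb E_P\big[(1+U(-\alpha|S_N|)^-)1_{\{S_N<-k\}}\big]=0\quad\text{for all }\alpha>0.\tag{3.7}$$
*Then $u^b_\Psi(x)$ equals the right side of* (3.6) *for all $x$ and all usc $\Psi$ with linear growth.*

With Theorem 3.1(2), this contains [19, Th. 3.1], since (a) and (b) imply (P) and (3.7). Condition (3.7) cannot simply be omitted. Take $N=1$, exponential utility, $\Psi=|S_1|$ and $\mathcal P=\{\mu_1\}$, with $\mu_1$ symmetric and $\int e^{|y|}d\mu_1=\infty$. Then $u^b_\Psi=-\infty$, while the dual value is finite.

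### 3.2 Proofs

**Proposition 3.10** (Superhedging). *Suppose* (T). *Then $\pi((\|\omega\|-n)^+)\to0$, and $\mathcal M$ is convex and weakly compact. For every usc $X:\Omega\to[-\infty,\infty)$ such that $X^+$ has linear growth,*
$$\pi(X)=\max_{Q\in\mathcal M}\mathbb E_Q[X].$$

*Proof.* Let $M=m((0,T])$. Note that $\tau(0)\le r+\tau(r)$, so $\tau(0)<\infty$.

*Step 1: tails.* For $r\ge0$ let $\psi_r(y)=\sqrt{1+((|y|-r)^+)^2}-1$. This function is convex and $C^1$ with bounded gradient, and
$$(|y|-r-1)^+\le\psi_r(y)\le(|y|-r)^+.$$
Convexity gives $\psi_r(\omega_t)\le\psi_r(\omega_T)-\nabla\psi_r(\omega_t)\cdot(\omega_T-\omega_t)$. Integrate against $q\,dm$, where $q\ge0$ is a bounded Borel function of $t$. The last term becomes a dynamic gain, so
$$\pi\Big(\int q(t)(|\omega_t|-r-1)^+\,m(dt)\Big)\le m(q)\,\tau(r).\tag{3.8}$$
With $q=1$ we get $\pi((\|\omega\|-(r+1)M)^+)\le M\tau(r)$. Hence $\pi$ is finite on $C_{\rm lin}$, and $\pi((|X|-n)^+)\to0$ for every $X$ with linear growth.

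*Step 2: each $\varepsilon>0$ admits a compact $K\subset\Omega$ with $\pi(\mathrm{dist}(\cdot,K))\le\varepsilon$.* Let
$$D(y,z)=\psi_0(z)-\psi_0(y)-\nabla\psi_0(y)\cdot(z-y)\ge0.$$
Given $\eta,r>0$, there is $C$ such that, for all $y,z$,
$$|z-y|\le\eta+CD(y,z)+4(|y|-r-1)^++4(|z|-r-1)^+.\tag{3.9}$$
If $|y|,|z|\le2(r+1)$, this follows from compactness and the strict convexity of $\psi_0$. Otherwise the last two terms alone dominate $2\max(|y|,|z|)$.

Given $\delta>0$, partition $(0,T]$ into finitely many intervals, each a singleton or of mass at most $\delta$, the last being $\{T\}$. Discard those of mass zero and list the others as $I_1<\dots<I_n$. Put $\beta_j=m|_{I_j}/m(I_j)$.

Define a dynamic strategy $H$ by $h_0=0$ and
$$h(t,\omega,y)=\frac1{m(I_j)}\Big(1_{\{j<n\}}\nabla\psi_0(y)-1_{\{j>1\}}\int\nabla\psi_0(\omega_s)\,\beta_{j-1}(ds)\Big),\qquad t\in I_j,$$
with $h=0$ for other $t$. Since $I_{j-1}\subset(0,t]$ for $t\in I_j$, its gain is
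$$H\bullet S_T=\sum_{j<n}\iint\nabla\psi_0(\omega_s)\cdot(\omega_t-\omega_s)\,\beta_j(ds)\beta_{j+1}(dt).$$
Telescoping gives
$$\sum_{j<n}\iint D(\omega_s,\omega_t)\,\beta_j(ds)\beta_{j+1}(dt)=\psi_0(\omega_T)-\int\psi_0(\omega_s)\,\beta_1(ds)-H\bullet S_T\le|S_T|-H\bullet S_T.\tag{3.10}$$

Let $L$ be the finite-dimensional space of paths that are constant on each $I_j$. Approximate $\omega$ by its own value on each singleton, and by $\int\omega\,d\beta_{j+1}$ on every other $I_j$. Summing over the non-singletons,
$$\mathrm{dist}(\omega,L)\le\sum_jm(I_j)\iint|\omega_t-\omega_s|\,\beta_j(ds)\beta_{j+1}(dt).$$
Insert (3.9). For the $D$-terms use $m(I_j)\le\delta$ and (3.10). For the tail terms use (3.8), with a weight satisfying $m(q)\le2M$. This yields
$$\pi(\mathrm{dist}(\cdot,L))\le M\eta+C\delta\,\tau(0)+8M\tau(r).$$
The right side is at most $\varepsilon/2$ if we choose first $\eta,r$ and then $\delta$.

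Let $K=\{e\in L:\|e\|\le4k\}$. If $\|\omega\|\le2k$, a nearest point of $L$ lies in $K$. Otherwise $\mathrm{dist}(\omega,K)\le\|\omega\|\le2(\|\omega\|-k)$. So
$$\mathrm{dist}(\omega,K)\le\mathrm{dist}(\omega,L)+2(\|\omega\|-k)^+,$$
and a large $k$ works by Step 1.

*Step 3: if $X_k\in C_{\rm lin}$ and $X_k\downarrow0$, then $\pi(X_k)\to0$.* Choose compact sets $K_j$ with $\pi(\mathrm{dist}(\cdot,K_j))\le\varepsilon4^{-j}$. The sets
$$F_k=\bigcap_{j=1}^k\{\mathrm{dist}(\cdot,K_j)\le2^{-j}\}$$
satisfy $\pi(1_{F_k^c})\le\varepsilon$.

We claim that $\sup_{F_k}X_k\to0$. Otherwise there are $\eta>0$ and, for infinitely many $k$, points $\omega(k)\in F_k$ with $X_k(\omega(k))\ge\eta$. For each $j$, all but finitely many of them lie within $2^{-j}$ of $K_j$. The sequence is thus totally bounded and has a cluster point $\omega$. Monotonicity and continuity give $X_j(\omega)\ge\eta$ for every $j$, a contradiction.

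Now $X_k\le\sup_{F_k}X_k+n1_{F_k^c}+(X_1-n)^+$, so
$$\limsup_k\pi(X_k)\le n\varepsilon+\pi((X_1-n)^+).$$
Let $\varepsilon\to0$ and then $n\to\infty$.

*Step 4: representation.* A linear functional $\ell\le\pi$ on $C_{\rm lin}$ is positive, has $\ell(1)=1$, and is nonpositive on $\mathcal G$. By Step 3 and the Daniell–Stone theorem, $\ell=\mathbb E_Q$ for some $Q\in\mathcal M$. Conversely, each $Q\in\mathcal M$ defines such a functional.

By Tychonoff's theorem, $\mathcal M$ is therefore compact for pointwise convergence on $C_{\rm lin}$, and hence weakly compact. The Hahn–Banach theorem gives $\pi=\max_{\mathcal M}\mathbb E_Q$ on $C_{\rm lin}$.

For usc $X$, take Lipschitz functions $X_k\downarrow X$. The compact sets $\{Q\in\mathcal M:\mathbb E_Q[X_k]\ge\pi(X)\}$ are nonempty and decreasing. A common point $Q$ satisfies $\mathbb E_Q[X]\ge\pi(X)$ by monotone convergence. ∎

*Proof of Theorem 3.2.* The set $\hat{\mathcal M}$ is convex and closed. By (3.1) and Proposition 3.10, it is tight and $Z$ is uniformly integrable over it. So it is compact, and $\hat Q\mapsto\mathbb E_{\hat Q}[Z]$ is continuous on it.

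For $f\in C_b(\hat\Omega)$ put
$$X_f(\omega)=\max\{f(\omega,z)+z:(\omega,z)\in\hat\Omega\}.$$
As $\hat\Omega$ is closed and satisfies (3.1), $X_f$ is usc and $X_f^+$ has linear growth. If $Q\in\mathcal M$ and $\mathbb E_Q[X_f]>-\infty$, the Jankov–von Neumann theorem selects a maximiser $z(\omega)$ for $Q$-a.e. $\omega$. The law of $(\omega,z(\omega))$ then belongs to $\hat{\mathcal M}$. Since also $f+Z\le X_f$ on $\hat\Omega$, Proposition 3.10 gives
$$\pi(X_f)=\sup_{\hat Q\in\hat{\mathcal M}}\mathbb E_{\hat Q}[f+Z].\tag{3.11}$$

Taking $f=0$ shows that $x_\Psi=a+\sup_{\hat{\mathcal M}}\mathbb E_{\hat Q}[Z]$. By Corollary 2.4 and Theorem 2.3 on $\hat\Omega$, the minimum in (3.4) is attained and equals
$$v=\sup\{I_{\hat{\mathcal P}}(f):f\in\mathcal F(\hat\Omega),\ \pi(X_f)<x\}.\tag{3.12}$$
For each $f$ in (3.12), some $g\in\mathcal G$ has $x+g\ge X_f$. Hence $x+g-\Psi\ge f(\cdot,\Psi)$ q.s. As $f$ is bounded, $\bar u_\Psi(x)\ge v$.

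Conversely, fix $g$ and $n$ for which the infimum in $\bar u_\Psi(x)$ is not $-\infty$. Put $W=x+g-Z$ on $\hat\Omega$. If $a=0$, then $W\ge0$ by (3.2). For $b>a$, the function $(W\wedge n)\vee b$ lies in $\mathcal F(\hat\Omega)$. So for $\nu\in\mathrm{cone}\,\hat{\mathcal M}$,
$$\inf_{\hat P\in\hat{\mathcal P}}\mathbb E_{\hat P}[U(W\wedge n)]\le I_{\hat{\mathcal P}}\big((W\wedge n)\vee b\big)\le I^*_{\hat{\mathcal P}}(\nu)+\nu(W\vee b).$$
As $b\downarrow a$, the last term tends to $\nu(W)\le\nu(x-Z)$. This proves (3.4).

The last assertions follow on letting $n\to\infty$ in, respectively,
$$U(y\wedge n)\ge U(y)-(U(\infty)-U(n)),\qquad U(y\wedge n)\ge U(y)-U'_+(n)\,y^+.\qquad∎$$

*Proof of Theorem 3.1.* (1) Let $\hat\nu$ be optimal in (3.4), and write its $\Omega$-marginal as $\lambda Q$ with $Q\in\mathcal M$. Testing with functions of $\omega$ alone gives $I^*_{\hat{\mathcal P}}(\hat\nu)\ge I^*_{\mathcal P}(\lambda Q)$. By Theorem 2.3, the latter equals $J_V(\lambda Q|P)$ for some $P\in\mathcal P$. Since $Z\le\tilde\Psi$ on $\hat\Omega$,
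$$u_\Psi(x)\ge\bar u_\Psi(x)\ge J_V(\lambda Q|P)+\lambda x-\lambda\mathbb E_Q[\tilde\Psi].$$

For the reverse inequality, take any triple whose term in (3.3) is finite, and decompose $\nu=\lambda Q=\zeta P+\nu^s$. Take $g\in\mathcal G$ with robust expected utility greater than $-\infty$. Then $W=x+g-\tilde\Psi$ is $\nu$-integrable and equals $x+g-\Psi$ q.s. Either $a=-\infty$ and $\nu^s=0$, or $a=0$ and $W\ge0$ by (3.2). In both cases $\nu^s(W)\ge0$, so Young's inequality gives
$$\mathbb E_P[U(W)]\le\mathbb E_P[V(\zeta)+\zeta W]\le J_V(\nu|P)+\nu(W)\le J_V(\nu|P)+\nu(x-\tilde\Psi).\tag{3.13}$$
This proves (3.3). It also shows that $u_\Psi(x)$ equals (3.12).

(2) For finite $U$, a finite divergence forces $\lambda Q\ll P$, so $\tilde\Psi$ and $\Psi$ give the same terms. The term with $\lambda=0$ equals $U(\infty)$, and it remains to find a smaller one. This is immediate if $U(\infty)=\infty$.

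Otherwise we argue as in [19]. For each $k$ we have $U'_+(k)>0$, and $V(y)\le V(0)-ky$ for $0\le y\le U'_+(k)$. Thus $(V(y)-V(0))/y\downarrow-\infty$ as $y\downarrow0$. For a triple with $\lambda>0$ and finite divergence, monotone convergence gives
$$\theta^{-1}\big(J_V(\theta\lambda Q|P)-U(\infty)\big)\downarrow-\infty\qquad\text{as }\theta\downarrow0.$$
So the triple $(\theta\lambda,Q,P)$ works for small $\theta$.

(3) Let $\Psi\in C_{\rm lin}$; here $\tilde\Psi=\Psi$. Let $(\lambda,Q,P)$ be a minimiser and put $b=-\mathbb E_Q[\Psi]$. Lemma 2.2 with $f\equiv b$ gives $u_\Psi(0)\ge U(b)$. As $\mathcal P$ contains all point masses, each $\varepsilon>0$ admits $g\in\mathcal G$ with $U(g-\Psi)>U(b-\varepsilon)$ everywhere. Hence $\pi(\Psi)\le\mathbb E_Q[\Psi]$. Thus $\pi=\max_{\mathcal M}\mathbb E_Q$ on $C_{\rm lin}$.

We use Simons' inequality [23]. Let $(z_k)$ be a uniformly bounded sequence of real functions on a set, and suppose that every countable convex combination of them attains its supremum. Then
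$$\sup\,\limsup_kz_k\ge\inf\{\sup z:z\in\mathrm{conv}\{z_k\}\}.$$
By the previous paragraph, this applies to $z_k(Q)=\mathbb E_Q[(|S_T|-k)^+]$ on $\mathcal M$. The left side is $0$. Each finite convex combination dominates some $z_k$, so the right side is at least $\inf_k\tau(k)$. This is (T). ∎

*Proof of Proposition 3.7.* Let $w_\Psi(x)$ be the infimum of the terms in (3.6). Young's inequality gives $u'_\Psi\le w_\Psi$, as in (3.13). We have $\sup_{\mathcal M}\mathbb E_Q|\Psi|<\infty$, and Lemma 2.2 gives $w_\Psi(x)\ge U(x-\sup_{\mathcal M}\mathbb E_Q[\Psi])$. So $w_\Psi$ is either identically $+\infty$, or finite and concave. In both cases it is continuous.

*Bounded claims.* Let $|\Psi|\le n$. Fix $y<x$, a real $v<w_\Psi(y)$, $\theta\in(0,1)$ and $0<\varepsilon<(x-y)/(2n)$. Take $F,A,B$ as in (3.5). The claim $\Psi_F=\Psi1_F-n1_{F^c}$ is usc, and
$$\Psi_F\le\Psi\le\Psi_F+2n1_A+2n1_B.\tag{3.14}$$
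By Theorem 3.1, $u_{\Psi_F}(y)=w_{\Psi_F}(y)>v$. So there is $g\in\mathcal G$ such that $W=y+g-\Psi_F$ satisfies $\inf_P\mathbb E_P[U(W)]>v$. Choose $g'\in\mathcal G'$ with $1_A\le\varepsilon+g'$. With $r=2n/(1-\theta)$,
$$x+\theta(g+2ng')-\Psi\ge\theta W+(1-\theta)(x-n-r1_B).$$
By concavity,
$$u'_\Psi(x)\ge\theta v+(1-\theta)\Big(U(x-n)-\varepsilon\big(U(x-n)-U(x-n-r)\big)\Big).$$
Let $\varepsilon\downarrow0$, $\theta\uparrow1$, $v\uparrow w_\Psi(y)$ and $y\uparrow x$, in this order. We obtain $u'_\Psi(x)\ge w_\Psi(x)$.

*General claims.* Given $\delta>0$, choose $n$ with $\pi'((|\Psi|-n)^+)<\delta$, and put $\Psi^n=(-n)\vee(\Psi\wedge n)$. This claim also satisfies (3.5), so
$$u'_\Psi(x)\ge u'_{\Psi^n}(x-\delta)=w_{\Psi^n}(x-\delta)\ge w_\Psi(x-2\delta).$$
Letting $\delta\downarrow0$ gives $u'_\Psi=w_\Psi$.

*Attainment.* Assume $w_\Psi(x)<\infty$. Take a minimising sequence $(\lambda_k,Q_k,P_k)$ with finite terms, and put $\nu_k=\lambda_kQ_k$. For every $r$ we have $J_V(\nu_k|P_k)\ge U(-r)+r\lambda_k$. Hence $(\lambda_k)$ is bounded and $J_V(\nu_k|P_k)\le C$ for some $C$.

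Along a subsequence, $\nu_k\to\nu=\lambda Q$ with $Q\in\mathcal M$. The conjugate $I^*_{\mathcal P}$ is lower semicontinuous, so Theorem 2.3 gives $P\in\mathcal P$ with $J_V(\nu|P)\le\liminf_kJ_V(\nu_k|P_k)$. It remains to show that $\limsup_k\nu_k(\Psi)\le\nu(\Psi)$.

Take $\delta,n$ as above and $F,A,B$ as in (3.5). For $r>0$, Young's inequality at $-r1_B$ gives
$$r\,\nu_k(B)\le C-U(0)+\varepsilon\big(U(0)-U(-r)\big).$$
As $r$ is arbitrary, $\sup_k\nu_k(B)\to0$ when $\varepsilon\to0$. Applying (3.14) to $\Psi^n$, and the portmanteau theorem to $(\Psi^n)_F$, we get
$$\limsup_k\nu_k(\Psi)\le\nu(\Psi)+2\lambda\delta+2n\lambda\varepsilon+2n\sup_k\nu_k(B).$$
Let $\varepsilon\to0$ and then $\delta\to0$. ∎

*Proof of Corollary 3.9.* Let $\mathcal O$ be spanned by the bounded options and the single put $S_N^-$, all net of their prices. The set $\mathcal M$ is that of the standard market. Condition (T) holds because $(|y|-r)^+-y-2y^-$ is bounded and continuous. So Theorem 3.1 applies, and $u^b_\Psi\le u_\Psi$.

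Let $v<u_\Psi(x)$. Since $u_\Psi(x)$ equals (3.12), there are $g\in\mathcal G$ and a bounded Borel function $X$ with
$$x+g-\Psi\ge X\ \text{ q.s.},\qquad\inf_{P\in\mathcal P}\mathbb E_P[U(X)]>v.$$
Let $\kappa$ be the number of puts in $g$. Replace their payoff $y^-$ by the bounded payoff $y^-\wedge k$, at its own price, and put $\varepsilon_k=|\kappa|\int(y^--k)^+d\mu_N\to0$.

The new wealth is q.s. at least $X-\varepsilon_k$ on $\{S_N\ge-k\}$. For large $k$, it is q.s. at least $-(|\kappa|+1)|S_N|$ on $\{S_N<-k\}$. By (3.7) and the boundedness of $X$, its robust expected utility exceeds $v$ for large $k$. Hence $u^b_\Psi(x)\ge v$. ∎
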